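# Optimal Design for Social Learning: A Pointwise Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Che and Hörner (2015). In their baseline model, a benevolent designer with commitment makes private recommendations to short-lived agents and learns from conclusive good news. The theorem says that she should recommend an unproven product as widely as incentives allow until her belief falls to the first-best cutoff, and then stop. I write the welfare gain from experimentation as an integral over beliefs and observe that this policy maximizes the integrand at every point. Existence, optimality and uniqueness follow together, without control theory. A separate short argument shows that randomizing over policies does not help, even when the draw is hidden from the agents.

**Keywords:** experimentation, social learning, recommender systems.
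**JEL Codes:** C61, D82, D83.

## 1 Introduction

A platform learns about a new product from the people who try it, and each of them would prefer that someone else went first. Che and Hörner (2015, 2018) show how the platform can respond. It can mix recommendations based on good news with "spam," that is, recommendations based on no news at all. Their main theorem says that the platform should spam as much as its credibility permits, up to the same cutoff belief that it would use if users simply took orders.[^1]

Their proof treats the belief as time and transforms the control to make the problem linear. It obtains a solution from the Filippov–Cesari theorem and applies the maximum principle. It then studies the sign of a switching function, solves the costate equation to locate the switch, and checks Arrow's sufficient condition.

This paper replaces that argument with one identity and one pointwise inequality. The key is to measure welfare against the policy that never experiments. The gain is an integral over beliefs of

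$$\text{discount factor}\ \times\ \text{agents' share of learning}\ \times\ \text{net value of experimenting}.$$

The last factor does not depend on the policy, and it is positive exactly above the cutoff. There, maximal spam makes both of the other factors as large as possible. Below the cutoff the product is at most zero, and it equals zero when there is no spam. The proof uses only the fundamental theorem of calculus and a change of variable.

The argument owes several things to earlier work. First, the model and the theorem are Che and Hörner's, built on the exponential bandit of Keller, Rady and Cripps (2005). The use of the belief as a clock is also Che and Hörner's. So is the marginal cost–benefit comparison that explains the cutoff (their equation (10)), and their supplement integrates by parts in two related problems. What I add is that this marginal comparison gives an exact formula for the welfare of every policy, and that the formula can be maximized belief by belief.

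Second, both steps have relatives in dynamic optimization. The first is an instance of the performance-difference identity (see Kakade and Langford, 2002). The second recalls the most rapid approach paths of Spence and Starrett (1975) and Sethi (1977). In that theory the state is driven to a level at which it can be held. Here the belief cannot be held anywhere, because learning continues without the agents.

Finally, the problem belongs to the literature on incentives for exploration, which includes Kremer, Mansour and Perry (2014) and is surveyed by Hörner and Skrzypacz (2016). Lyu (2026) uses Lagrangian duality to treat inconclusive signals, which I do not consider. No result from any of these papers is used below.

[^1]: The theorem is Proposition 1 of the April 2015 paper. All references to its numbering and its proof are to that version.

## 2 Illustrative Example

A discrete caricature shows the idea. Three unit batches of data are collected in order. A free source supplies data at rate $\rho>0$. During batch $i$, users supply data at an additional rate $a_i\in[0,\kappa_i]$ chosen by the designer. Batch $i$ is therefore completed at time $t_i=\sum_{j\le i}1/(\rho+a_j)$.

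Suppose that each unit supplied by users yields a net value $w_i$ on completion of its batch, where $w_1>w_2>0>w_3$. With discount rate $r$, the designer obtains

$$\sum_{i=1}^3 e^{-rt_i}\,\frac{a_i}{\rho+a_i}\,w_i .$$

The terms are linked through the completion times, yet the choice $(\kappa_1,\kappa_2,0)$ maximizes all three at once. It makes the positive terms as large and as early as possible, and it removes the negative one. The designer's actual problem has the same form.

## 3 Model

A product is good with probability $p^0\in(0,1)$ and bad otherwise. It is worth $1$ to a consumer if good and $0$ if bad, and consuming it costs $c\in(0,1)$. Short-lived agents arrive at unit rate over $t\ge0$. Each knows the date and sees only his own recommendation.

The designer commits to a *policy*, a pair of measurable functions $\alpha,\gamma:[0,\infty)\to[0,1]$. At time $t$ she recommends the product to a fraction $\gamma_t$ of the agents if she has received good news, and to a fraction $\alpha_t$ if she has not. Policies that agree almost everywhere are identified. A bad product generates no news. A good one generates news at rate $\lambda(\rho+\alpha_t)$, where $\lambda>0$, and where $\rho>0$ represents background learning. The designer maximizes the agents' total surplus, discounted at rate $r>0$.

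Let $p_t$ be her posterior in the absence of news. Write

$$\ell_t=\frac{p_t}{1-p_t},\qquad \ell^0=\frac{p^0}{1-p^0},\qquad k=\frac{c}{1-c},$$

and let $A_t=\int_0^t\alpha_s\,ds$ be cumulative experimentation. Bayes' rule gives

$$\ell_t=\ell^0e^{-\lambda(\rho t+A_t)},\qquad\text{so that}\qquad \dot\ell_t=-\lambda(\rho+\alpha_t)\ell_t\quad\text{a.e.}\tag{1}$$

At time $t$, the product is bad with probability $1-p^0$, and good without news with probability $(1-p^0)\ell_t$. News has arrived with the remaining probability

$$g_t=(1-p^0)(\ell^0-\ell_t),$$

which measures learning. An agent who follows his recommendation thus expects the surplus $(1-p^0)(1-c)\,u_t$, where

$$u_t=\gamma_t(\ell^0-\ell_t)-\alpha_t(k-\ell_t).\tag{2}$$

Up to a positive constant factor, welfare is

$$W=\int_0^\infty e^{-rt}u_t\,dt .$$

Abstaining pays zero, so an agent is willing to consume when told to if and only if $u_t\ge0$. A policy is *incentive compatible* if this holds for almost every $t$.[^2]

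Four regimes are compared.

- **No Social Learning.** Agents act on the prior, so $\alpha_t=\gamma_t=\mathbf 1\{p^0\ge c\}$.
- **Full Transparency.** Agents share the designer's belief, so $\gamma_t=1$ and $\alpha_t=\mathbf 1\{p_t\ge c\}$.
- **First-Best.** The designer maximizes $W$ over all policies.
- **Second-Best.** The designer maximizes $W$ over incentive compatible policies.

**Lemma 1.** *Replacing $\gamma$ by $1$ preserves incentive compatibility. It strictly raises welfare unless $\gamma=1$ already.*

*Proof.* The path (1) does not depend on $\gamma$, and the coefficient of $\gamma_t$ in (2) is positive for $t>0$. ∎

Accordingly, I set $\gamma=1$ in both optimization problems.

[^2]: Agents told to abstain must also be willing to do so. The second-best policy below meets this requirement, since it withholds a recommendation only when there is no news and $p_t<c$.

## 4 Optimal Recommendation Policy

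With $\gamma=1$, the constraint $u_t\ge0$ reads $\alpha_t\le\bar\alpha(\ell_t)$, where the designer's *capacity* at $\ell\in(0,\ell^0]$ is

$$\bar\alpha(\ell)=\begin{cases}\dfrac{\ell^0-\ell}{k-\ell}&\text{if } p^0<c,\\[2mm] 1&\text{if } p^0\ge c.\end{cases}$$

The first case is a rearrangement of (2). The second holds because $u_t=(1-\alpha_t)(\ell^0-\ell_t)+\alpha_t(\ell^0-k)$. Both problems therefore take the form

$$[P_\kappa]\qquad \max_\alpha\ \int_0^\infty e^{-rt}\big(\ell^0-\ell_t-\alpha_t(k-\ell_t)\big)\,dt\quad\text{subject to (1) and }0\le\alpha_t\le\kappa(\ell_t),$$

with $\kappa=1$ for the first-best and $\kappa=\bar\alpha$ for the second-best.

Let $v=(1-c)/r$, and define

$$p^*=c\left(1-\frac{rv}{\rho+r(v+1/\lambda)}\right)=\frac{c\,(r+\lambda\rho)}{r+\lambda\rho+\lambda(1-c)} .$$

Then $0<p^*<c$, and the odds $\ell^*=p^*/(1-p^*)$ satisfy

$$\frac{k}{\ell^*}=1+\frac{\lambda}{r+\lambda\rho}.\tag{3}$$

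**Proposition 1** (Che and Hörner).

*(i) There is a unique first-best policy. It recommends to everyone after good news, and otherwise sets*

$$\alpha^{FB}_t=\begin{cases}1&\text{if }p_t\ge p^*,\\0&\text{if }p_t<p^*.\end{cases}$$

*(ii) There is a unique second-best policy. It recommends to everyone after good news, and otherwise sets*

$$\alpha^{SB}_t=\begin{cases}\bar\alpha(\ell_t)&\text{if }p_t\ge p^*,\\0&\text{if }p_t<p^*.\end{cases}$$

*(iii) If $p^0\ge c$, the two policies coincide. If $p^0\le p^*$, neither experiments. If $p^*<p^0<c$, the second-best is slower: $A_t$ and $g_t$ are strictly below their first-best values for all $t>0$. Moreover, whenever $p^0>p^*$:*

*a. $A_t$ and $g_t$ are at least as large under the second-best as under full transparency, and strictly larger from some date on (for all $t>0$ if $p^0\le c$). Total experimentation $A_\infty$ is also strictly larger.*

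*b. Agents learn strictly more under the second-best than under no social learning. If $p^0<c$, then $A_t$ and $g_t$ are also strictly larger for all $t>0$.*

*c. The second-best yields strictly higher welfare than either of these two benchmarks.*

Part (iii) spells out the comparisons that the original states in terms of "experimentation/learning." Two boundary cases need this care. When $p^0\le p^*$, "slower" can hold only weakly. When $p^0\ge c$, uninformed agents consume forever, so no policy induces more consumption than no social learning does. The advantage over that benchmark then lies in what agents learn and in their welfare.

The proof, given in the Appendix, rests on the following formula. Let $a(\ell)$ be the rate of spam at belief $\ell$, let $t_a(\ell)$ be the time at which that belief is reached, and let $W_0$ be welfare without spam. Then

$$W-W_0=\frac{k}{\ell^*}\int_0^{\ell^0}\underbrace{e^{-rt_a(\ell)}}_{\text{discount}}\ \underbrace{\frac{a(\ell)}{\rho+a(\ell)}}_{\text{agents' share}}\ \underbrace{\frac{\ell-\ell^*}{\lambda\ell}}_{\text{net value}}\ d\ell .$$

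This also explains why the two policies share a cutoff. Incentives restrict the first two factors, while the cutoff is determined by the sign of the third.

## 5 Extension: Random Policies

Che and Hörner also allow the designer to randomize. Suppose that she draws a policy at time $0$, independently of the product's quality, with $(\alpha_t,\gamma_t)$ jointly measurable in the draw and in $t$.

If agents observe the draw, almost every realized policy must be incentive compatible, and Proposition 1 shows at once that nothing is gained. If the draw is hidden, the constraint weakens to $\mathbb E\,u_t\ge0$ for almost every $t$. The designer can then exceed her capacity after some draws by holding back after others. This does not help either.

**Proposition 2.** *Among random policies with $\mathbb E\,u_t\ge0$ for almost every $t$, expected welfare is maximized exactly by those that equal the second-best policy of Proposition 1 almost surely. Without the constraint, the same holds for the first-best policy.*

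The reason is that a lottery cannot lower the mean of $\ell_t$ faster than maximal spam does, while the cost of delay is convex in $\ell_t$.

## 6 Conclusion

Measured against background learning alone, experimentation is valuable above a fixed belief and harmful below it. Because beliefs only fall in the absence of news, all the valuable experimentation comes first, and the designer should complete it as fast as she can. This ordering is essential to the proof. When beliefs rise in the absence of news, as in Che and Hörner's bad-news extension, the costly phase comes first and the pointwise argument does not apply.

## References

Che, Y.-K., and J. Hörner (2015). "Optimal Design for Social Learning," Cowles Foundation Discussion Paper 2000.

Che, Y.-K., and J. Hörner (2018). "Recommender Systems as Mechanisms for Social Learning," *Quarterly Journal of Economics*, 133, 871–925.

Hörner, J., and A. Skrzypacz (2016). "Learning, Experimentation and Information Design," working paper.

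Kakade, S., and J. Langford (2002). "Approximately Optimal Approximate Reinforcement Learning," *Proceedings of the 19th International Conference on Machine Learning*, 267–274.

Keller, G., S. Rady, and M. Cripps (2005). "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

Kremer, I., Y. Mansour, and M. Perry (2014). "Implementing the 'Wisdom of the Crowd'," *Journal of Political Economy*, 122, 988–1012.

Lyu, C. (2026). "Information Design for Social Learning on a Recommendation Platform," *Journal of Economic Theory*.

Sethi, S. P. (1977). "Nearest Feasible Paths in Optimal Control Problems: Theory, Examples, and Counterexamples," *Journal of Optimization Theory and Applications*, 23, 563–579.

Spence, M., and D. Starrett (1975). "Most Rapid Approach Paths in Accumulation Problems," *International Economic Review*, 16, 388–403.

## Appendix

### Proof of Proposition 1

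**Parts (i) and (ii).** I solve $[P_\kappa]$ for an arbitrary measurable $\kappa:(0,\ell^0]\to[0,1]$.

*Step 1: The identity.* By (1), the derivative of $e^{-rt}\ell_t$ is $-(r+\lambda\rho+\lambda\alpha_t)e^{-rt}\ell_t$. Integrating gives

$$\ell^0=(r+\lambda\rho)\int_0^\infty e^{-rt}\ell_t\,dt+\lambda\int_0^\infty e^{-rt}\alpha_t\ell_t\,dt .$$

Use this to eliminate $\int e^{-rt}\ell_t\,dt$ from the objective. By (3),

$$W=W_0+\frac{k}{\ell^*}\,G,\qquad G:=\int_0^\infty e^{-rt}\alpha_t(\ell_t-\ell^*)\,dt,\tag{4}$$

where $W_0=\ell^0/r-\ell^0/(r+\lambda\rho)$ does not depend on the policy.

The slope of $\ln\ell_t$ lies between $-\lambda(1+\rho)$ and $-\lambda\rho$. Hence $t\mapsto\ell_t$ is a locally bi-Lipschitz bijection from $[0,\infty)$ onto $(0,\ell^0]$. In particular, it preserves null sets and is a valid change of variable. Let $a(\ell)$ be the value of $\alpha$ when the belief equals $\ell$. By (1), this happens at time

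$$t_a(\ell)=\int_\ell^{\ell^0}\frac{dx}{\lambda x\,(\rho+a(x))}.\tag{5}$$

Conversely, any measurable $a$ with values in $[0,1]$ defines a policy: let $\ell_t$ be the inverse of (5) and put $\alpha_t=a(\ell_t)$. Feasibility means $0\le a\le\kappa$. Changing variables in (4),

$$G=\int_0^{\ell^0}e^{-rt_a(\ell)}\ \frac{a(\ell)}{\rho+a(\ell)}\ \frac{\ell-\ell^*}{\lambda\ell}\ d\ell .\tag{6}$$

*Step 2: The inequality.* Let $a^*(\ell)=\kappa(\ell)\,\mathbf 1\{\ell\ge\ell^*\}$, and let $a$ be any feasible policy.

- If $\ell>\ell^*$, the third factor in (6) is positive. Since $a\le a^*$ on $[\ell,\ell^0]$, equation (5) gives $t_a(\ell)\ge t_{a^*}(\ell)$. So each of the first two factors is at least as large under $a^*$ as under $a$.
- If $\ell<\ell^*$, the integrand is at most zero under $a$ and equals zero under $a^*$.

In both cases, the integrand is strictly larger under $a^*$ if $a(\ell)\ne a^*(\ell)$. Hence $a^*$ is the unique solution of $[P_\kappa]$. Taking $\kappa=1$ and $\kappa=\bar\alpha$, and recalling Lemma 1, proves (i) and (ii).

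**Part (iii).** Suppose that $a\le b$. By (5), $b$ reaches every belief $\ell$ no later than $a$ does. It reaches $\ell$ strictly earlier if $a<b$ on a subinterval of $(\ell,\ell^0)$. At a given date, $A_t$ and $g_t$ are strictly decreasing functions of $\ell_t$. So both are weakly larger under $b$, and strictly larger once $b$ has entered such an interval. It therefore suffices to compare policies belief by belief.

If $p^0\ge c$, then $\bar\alpha=1$ and $a^{SB}=a^{FB}$. If $p^0\le p^*$, both vanish almost everywhere. If $p^*<p^0<c$, then $a^{SB}\le a^{FB}$, strictly on $(\ell^*,\ell^0)$.

Now let $p^0>p^*$. Full transparency has $a^{FT}(\ell)=\mathbf 1\{\ell\ge k\}$. Thus $a^{FT}\le a^{SB}$, strictly on the nonempty interval $(\ell^*,\min\{\ell^0,k\})$. The same change of variable as before gives

$$A_\infty=\int_0^{\ell^0}\frac{a(\ell)}{\rho+a(\ell)}\,\frac{d\ell}{\lambda\ell},$$

which is finite for both policies. This proves (a).

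Under no social learning, agents never receive information. Under the second-best, every agent who arrives after the finite time $t_{a^{SB}}(\ell^*)$ learns whether news has arrived. If $p^0<c$, no social learning also has $a=0=a^{FT}$, so (a) applies to it. This proves (b).

Finally, both benchmarks satisfy $u_t\ge0$, and both differ from the second-best on a set of positive measure. Uniqueness in (ii) gives (c). ∎

### Proof of Proposition 2

Lemma 1 and Proposition 1(i) apply draw by draw. This lets us take $\gamma=1$ and proves the claim about the first-best. It also proves the claim about the second-best whenever the two policies coincide.

Assume then that $\ell^*<\ell^0<k$. Let $\hat\ell_t$ be the second-best path, and let $T$ be the time at which it reaches $\ell^*$. Fix a random policy with $\mathbb E\,u_t\ge0$ almost everywhere.

*Step 1: $\mathbb E\,\ell_t\ge\hat\ell_t$ for $t\le T$.* The function $\Phi(\ell)=k\ln\ell-\ell$ is concave, and $\Phi'\ge k/\ell^0-1>0$ on $(0,\ell^0]$. By (1) and (2), along any path,

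$$\frac{d}{dt}\Phi(\ell_t)=-\lambda(\rho+\alpha_t)(k-\ell_t)=\lambda\big[u_t+(1+\rho)\ell_t-\ell^0-\rho k\big].$$

Along the second-best path, $u_t=0$ on $[0,T]$. Put $D_t=\hat\ell_t-\mathbb E\,\ell_t$. For $t\le T$, concavity and then the incentive constraint give

$$\Phi'(\hat\ell_t)\,D_t\ \le\ \Phi(\hat\ell_t)-\mathbb E\,\Phi(\ell_t)\ \le\ \lambda(1+\rho)\int_0^tD_s\,ds .$$

Hence $D_t^+\le K\int_0^tD_s^+\,ds$ for a constant $K$, where $x^+=\max\{x,0\}$. As in Gronwall's lemma, the function $e^{-Kt}\int_0^tD_s^+\,ds$ is then nonincreasing. It is nonnegative and starts at zero, so $D^+=0$ on $[0,T]$.

*Step 2: The cost of delay is convex.* Define

$$V(\ell)=\int_0^\ell\frac{(x-\ell^*)^+}{\lambda x}\,dx,\qquad C(\ell)=rV(\ell)+\rho\,(\ell-\ell^*)^+ .$$

The function $C$ is convex and vanishes for $\ell\le\ell^*$. For $\ell>\ell^*$ it satisfies $C'>0$ and $C''>0$. The derivative of $e^{-rt}V(\ell_t)$ is $-e^{-rt}[C(\ell_t)+\alpha_t(\ell_t-\ell^*)^+]$. Integrating and using (4), we obtain for every draw

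$$G=V(\ell^0)-\int_0^\infty e^{-rt}\big[C(\ell_t)+\alpha_t(\ell^*-\ell_t)^+\big]\,dt.\tag{7}$$

Both terms in the bracket are nonnegative. Under the second-best, the bracket equals $C(\hat\ell_t)$ before $T$ and zero afterwards. For $t<T$, convexity and Step 1 give

$$\mathbb E\,C(\ell_t)\ \ge\ C(\hat\ell_t)+C'(\hat\ell_t)\,(\mathbb E\,\ell_t-\hat\ell_t)\ \ge\ C(\hat\ell_t),$$

and the first inequality is strict unless $\ell_t=\hat\ell_t$ almost surely. By (7), the random policy is no better than the second-best.

Suppose that it is equally good. By Fubini's theorem and the continuity of paths, almost every draw has $\ell_t=\hat\ell_t$ on $[0,T]$, and hence $\alpha=\alpha^{SB}$ almost everywhere on that interval. After $T$ we then have $\ell_t<\ell^*$, so (7) forces $\alpha=0$ almost everywhere, almost surely. ∎
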